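# Trend rank correlation inference in time series: the price of invariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** What does it cost to measure the co-movement of latent trends by ranks? From one noisy multivariate time series, Pearson's trend correlation can be estimated at rate $n^{-1/2}$, uniformly over trends with bounded variation and bounded marginal densities. We show that, once these bounds are large enough, every continuous non-constant measure that is invariant under increasing transformations has minimax error of order at least $(n\log^2 n)^{-1/3}$. This is sharp up to the logarithm for pattern measures, the population versions of rank $U$-statistics. For these measures we also find exact rates over trends of Hölder smoothness $\beta>2$ with non-degenerate turning points. Over a large enough class, the worst-case rate is $n^{-\beta/(2\beta+1)}\log n$ for every non-constant pattern measure. Near a generic trend, a combinatorial property splits the measures into two types. Kendall's tau has rate $n^{-\beta/(2\beta+1)}$ as soon as one trend turns. Spearman's rho has rate $(\log n/n)^{1/2}$ as soon as one turning point is not a global extremum, and we obtain its exact efficiency bound. A plug-in estimator attains these limits. The upper bounds allow weakly dependent non-Gaussian noise. The lower bounds are for stationary Gaussian noise with a known non-singular spectrum.

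*Keywords:* Concordance; irregular functional; Kendall's tau; minimax rate; Spearman's rho.

## 1 Introduction

### 1.1 Background, motivation, and goals

Should the strength of an association depend on the scale of the variables? For Pearson's correlation it does, and the customary remedy is to pass to ranks. With independent and identically distributed data, this costs nothing in rate. Spearman's rho, Kendall's tau and their relatives are estimated by $U$-statistics with error of order $n^{-1/2}$ (Hoeffding, 1948a).

Now suppose that we observe a single $S$-dimensional series
$$X_i=\mu(i/n)+Z_i,\qquad i=1,\dots,n,$$
with a deterministic trend $\mu:[0,1]\to\mathbb R^S$ and stationary noise $Z_i$. To and Chan (2026) view the trend as the random vector $\mu(U)$, with $U$ uniform, and call its Pearson correlation the trend correlation. Their difference-based estimator is asymptotically normal at rate $n^{-1/2}$ and avoids estimating $\mu$.

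Their measure records linear co-movement. If a crime trend is an increasing but non-linear function of a temperature trend, the trend correlation is below one, whereas Spearman's and Kendall's coefficients of $\mu(U)$ equal one. One might hope for a root-$n$ theory of such coefficients too. This paper shows that there is no uniform one, and determines what replaces it.

(a) Invariance itself is the obstacle. Over trends of bounded variation, every continuous non-constant rank measure is, up to a logarithm, at least as hard to estimate as the whole trend (Theorem 1).

(b) Smoothness does not remove the obstacle. For smooth trends, all non-constant pattern measures share one worst-case rate, which is slower than that of estimating the trend uniformly (Theorem 2).

(c) Near a generic smooth trend, the classical coefficients differ polynomially in difficulty. We identify the property that separates them, and derive limit distributions, matching lower bounds and confidence intervals (Theorems 3–4 and Corollary 1).

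### 1.2 Notation

Let $U,U_1,U_2,\dots$ be independent and uniform on $[0,1]$. We write $|\cdot|$ for a Euclidean norm or for Lebesgue measure, $\|\cdot\|_p$ for the $L^p$ norm of a function, and $\|\cdot\|_{C^\beta}$ for the Hölder norm. The $j$th unit vector is $\mathbf u_j$, and $\Phi$ is the standard normal distribution function. The letters $C$ and $\kappa$ denote large and small positive constants. They may change between lines, but depend neither on $n$ nor on the trend within the class under study.

### 1.3 Trend structure

A trend is *tie-free* if each $\mu_j(U)$ has a continuous distribution function $F_j$. Its rank function is $R=(R_1,\dots,R_S)$, where $R_j(t)=F_j\{\mu_j(t)\}$. The ranks of an almost constant trend cannot be learned, so both of our classes exclude flatness.

* $\mathcal B(L)$ consists of trends for which each $\mu_j$ has total variation at most $L$ and each $\mu_j(U)$ has a density bounded by $L$. Jumps are allowed.
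* $\mathcal M(\beta,L)$, for $\beta>2$, consists of trends with $\|\mu\|_{C^\beta}\le L$ and $|\mu_j'|+|\mu_j''|\ge 1/L$ for all $j$.

A *turning time* of component $j$ is a zero $c$ of $\mu_j'$. An *echo* of $c$ is a time $r\ne c$ with $\mu_j(r)=\mu_j(c)$.

**Definition 1.** A $C^2$ trend is *regular* if the following hold for all $j$ and all $l\neq j$.

(i) Every turning time $c$ of $\mu_j$ lies in $(0,1)$ and has $\mu_j''(c)\ne0$.

(ii) The values of $\mu_j$ at its turning times, at $0$ and at $1$ are distinct.

(iii) No turning or echo time of $\mu_j$ is a turning or echo time of $\mu_l$. If $r$ is an echo of $c$ in component $j$, then $\mu_l(r)\ne\mu_l(c)$. If the curve $(\mu_j,\mu_l)$ visits a point at two different times, its two velocities are linearly independent.

Proposition 1 shows that regularity is generic. Local results refer to the neighbourhoods
$$\mathcal N_\delta(\mu_0)=\{\mu:\|\mu-\mu_0\|_{C^\beta}\le\delta\}.$$

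### 1.4 Noise structure

**Assumption 1.** The noise is stationary with mean zero and absolutely summable autocovariance matrices $\gamma_i$. The long-run variance $v=\sum_{i\in\mathbb Z}\gamma_i$ is positive definite.

**Assumption 2.** On a possibly richer probability space there are independent $N(0,v)$ vectors $Z_i^*$ such that $\max_{i\le n}|\sum_{i'\le i}(Z_{i'}-Z_{i'}^*)|=O_p(n^{3/10})$.

**Assumption 3.** The noise is Gaussian, and its spectral matrix $\mathfrak f(\lambda)=\sum_i\gamma_i\exp(-\sqrt{-1}\,i\lambda)$ is positive definite at every frequency.

Assumption 1 is in force throughout. Assumption 2 is needed only for the limit theory. It holds for causal non-linear processes with four moments and quickly decaying dependence; see Liu and Lin (2009) and Karmakar and Wu (2020). Assumption 3 is needed only for lower bounds, in which the estimator may know the noise law.

## 2 Trend rank correlation

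### 2.1 Definitions

A *rank measure* is a real functional $T$ on tie-free trends with two properties.

* It is unchanged when an increasing bijection of $\mathbb R$ is applied to a component.
* It is continuous under convergence in measure.

Every functional of the copula of $\mu(U)$ that is continuous in the uniform norm is a rank measure. This covers all concordance measures in the sense of Scarsini (1984), including those of Blomqvist and Gini. The minimax error over a class $\mathcal U$ is
$$\mathcal R_n(\mathcal U)=\inf_{\hat T}\sup_{\mu\in\mathcal U}E|\hat T-T(\mu)|.$$

Many classical coefficients have more structure. Fix $k\ge2$ and form the sign array
$$\sigma_{pp',j}=\operatorname{sgn}\{\mu_j(U_p)-\mu_j(U_{p'})\},\qquad 1\le p\ne p'\le k,\quad 1\le j\le S.$$
Let $H$ be a function of this array that is invariant under relabelling the $k$ points. Set $H=0$ on arrays that do not arise from $S$ strict rankings. We call $T(\mu)=E\,H(\sigma)$ a *pattern measure*. It is defined for every measurable trend, and it is a rank measure by dominated convergence.

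**Definition 2.** Two of the $k$ points are *twins* if they are adjacent in all $S$ rankings. A pattern measure is *twin-invariant* if interchanging twins in one ranking never changes $H$.

For $S=2$, these interchanges generate the equivalence relation on permutations studied by Stanley (2012).

Let $\sigma^\pm$ be $\sigma$ with $\sigma_{12,j}=-\sigma_{21,j}$ reset to $\pm1$. The effect of reversing the order of times $t$ and $s$ in component $j$ is the antisymmetric function
$$\Delta_j(t,s)=k(k-1)\,E\{H(\sigma^+)-H(\sigma^-)\mid U_1=t,\ U_2=s\}.\tag{1}$$
For a turning time $c$ of component $j$ of a regular trend, let $\chi_j(c)$ be the limit of $\Delta_j(t,s)$ as $t,s\to c$ with $t>s$. It exists by Lemma B.2. Two constants govern the local theory:
$$W(\mu)=\sum_{j}v_{jj}\sum_{c}\frac{\chi_j(c)^2}{\mu_j''(c)^2},\qquad V(\mu)=\sum_jv_{jj}\sum_{(r,c)}\frac{2\Delta_j(r,c)^2}{|\mu_j'(r)\mu_j''(c)|}.\tag{2}$$
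Here $c$ ranges over the turning times of $\mu_j$, and $r$ over the echoes of $c$.

### 2.2 Classical measures and related approaches

**Example 1 (Spearman type).** Suppose $H$ is the symmetrization of a kernel that compares each pair of points in at most one component. Then $T$ is twin-invariant. To see this, group the labellings in pairs that differ by exchanging the labels of the twins. Interchanging the twins in one ranking either fixes both terms of a pair or exchanges them. This applies to Spearman's rho, $3E(\sigma_{12,1}\sigma_{13,2})$, and to the measure of Blum, Kiefer and Rosenblatt (1961).

**Example 2 (Kendall type).** Kendall's tau, $E(\sigma_{12,1}\sigma_{12,2})$, is not twin-invariant. Neither is the $D$ of Hoeffding (1948b), whose kernel is positive on the permutation $12345$ and zero on $13245$. The kernel of Bergsma and Dassios (2014) likewise separates $1234$ from $1324$.

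**Example 3 (Functionals of a signal).** Smooth functionals of a sufficiently smooth signal admit root-$n$ estimators (Ibragimov, Nemirovskii and Khas'minskii, 1986). Particular non-smooth ones, such as the $L^1$ norm, do not (Lepski, Nemirovski and Spokoiny, 1999; Cai and Low, 2011). We borrow moment matching from the last two papers. By alternating it with an exact invariance, we obtain a bound that needs no formula for the functional. The accumulation of small moves recalls the vanishing geodesic distances of Michor and Mumford (2005).

**Example 4 (Rearrangements).** Chernozhukov, Fernández-Val and Galichon (2010) differentiate $F_j(y)$ with respect to $\mu_j$ at levels $y$ that are not turning values. Dette and Wu (2019) study the time that a trend spends beyond a given level. A rank correlation integrates over all levels, so it cannot avoid the turning values.

**Example 5 (Wicksell's problem).** An inverse square-root singularity produces the rate $(\log n/n)^{1/2}$ in stereology (Groeneboom and Jongbloed, 1995; Golubev and Levit, 1998). There it comes from the sampling scheme. Here the same singularity arises at the echoes of the unknown trend.

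**Example 6 (Random paths).** Xie and Zhu (2026) study rank correlations between independent random walks. Their paths are observed directly, so no latent ordering has to be recovered.

Table 1 summarizes our rates.

| Trends | Measures | Minimax rate |
|---|---|---|
| $\mathcal B(L)$ | Pearson | at most $n^{-1/2}$ |
| $\mathcal B(L)$ | any rank measure | at least $(n\log^2n)^{-1/3}$ |
| $\mathcal B(L)$ | any pattern measure | at most $n^{-1/3}$ |
| $\mathcal M(\beta,L)$ | any pattern measure | $n^{-\beta/(2\beta+1)}\log n$ |
| near a regular trend with $W>0$ | not twin-invariant | $n^{-\beta/(2\beta+1)}$ |
| near a regular trend with $V>0$ | twin-invariant | $(\log n/n)^{1/2}$ |

*Table 1: Measures are non-constant, and $L$ is large enough. The first four rows concern mean absolute error. The last two are rates in probability.*

## 3 Method and Theory

### 3.1 Methods of blocking and smoothing

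For rough trends, divide $[0,1]$ into $N$ equal intervals. On each, let $\check\mu_N$ be the average of the observations in that interval.

For smooth trends, fix an integer $m>\beta$. Take an even, infinitely differentiable kernel $K$ supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,m$. Extend a function $f$ beyond $[0,1]$ by the reflection of Hestenes (1941):
$$f(-u)=\sum_{l=1}^md_lf(lu),\qquad f(1+u)=\sum_{l=1}^md_lf(1-lu),\qquad 0<u\le 1/m,$$
where $\sum_ld_l(-l)^q=1$ for $q=0,\dots,m-1$. This preserves $C^\beta$ smoothness. Let $\mathcal Sf$ be the convolution of the extension with $K_h=K(\cdot/h)/h$. Our estimator is $T(\hat\mu)$, where
$$\hat\mu=\mathcal S X_{\lceil n\,\cdot\rceil},\qquad h=n^{-a},\qquad \frac1{2\beta+1}\le a<\frac15.\tag{3}$$

### 3.2 Theory for trends of bounded variation

**Theorem 1 (The price of invariance).**

(i) Let $T$ be any non-constant rank measure, and let Assumption 3 hold. There are $L_0$ and $\kappa>0$ such that, for $L\ge L_0$ and all large $n$,
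$$\mathcal R_n\{\mathcal B(L)\}\ge\kappa\,(n\log^2n)^{-1/3}.$$

(ii) If $T$ is a pattern measure and $N=\lceil n^{1/3}\rceil$, then $E|T(\check\mu_N)-T(\mu)|\le Cn^{-1/3}$ on $\mathcal B(L)$.

(iii) If $N=\lceil n^{1/2}\rceil$, the Pearson trend correlation of $\check\mu_N$ has mean absolute error at most $Cn^{-1/2}$ on $\mathcal B(L)$.

We make three comments. First, the bounded densities rule out flat stretches and any excess of near ties. Pattern measures are in fact Lipschitz in $L^1$ on this class.

Second, the proof is a ratchet. We place the values of one stretch of a trend on a fine lattice, interlaced with a lattice that carries all its other values. The stretch can then slide by half a lattice step without changing any rank. It can next be redrawn on its original lattice, keeping its new mean, with almost no change in the law of the data. Repeating the two moves carries the stretch over a fixed distance, which changes $T$. Some statistically invisible move must therefore change $T$ by the order of one step.

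Third, a factor $(\log n)^{2/3}$ remains between (i) and (ii), and we do not close it. The least favourable trends have many small jumps, which raises the question of what happens for smooth trends.

### 3.3 Theory for smooth trends in the worst case

Let a trend satisfy Definition 1(i), and let $c$ be a turning time of $\mu_j$. Let $\mathcal C$ be the set of its other turning times with the same value and the same sign of curvature as $c$. We say that the trend has an *active tie* if, for some such $j$ and $c$, we have $\mu_l(c')\ne\mu_l(c)$ for all $c'\in\mathcal C$ and $l\ne j$, and
$$\Theta=\sum_{c'\in\mathcal C}\frac{\Delta_j(c,c')}{|\mu_j''(c)\mu_j''(c')|^{1/2}}\ne0.$$

**Theorem 2 (Worst case).** Let $T$ be a non-constant pattern measure, and let $\beta>2$.

(i) With $a=1/(2\beta+1)$, we have $E|T(\hat\mu)-T(\mu)|\le Cn^{-\beta/(2\beta+1)}\log n$ on $\mathcal M(\beta,L)$.

(ii) Let Assumption 3 hold, and let $\mu_0\in C^\beta$ have an active tie. For every $\delta>0$ there is $\kappa>0$ such that, for large $n$,
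$$\mathcal R_n\{\mathcal N_\delta(\mu_0)\}\ge\kappa\, n^{-\beta/(2\beta+1)}\log n.$$
Such a $\mu_0$ exists, so this lower bound also holds on $\mathcal M(\beta,L)$ for all large $L$.

The entire trend can be estimated in the uniform norm at the faster rate $(\log n/n)^{\beta/(2\beta+1)}$ (Stone, 1982). Active ties occur naturally in seasonal data. For example, $\mu(t)=(\sin4\pi t,\ t)$ has one for both Spearman's rho and Kendall's tau.

### 3.4 Theory for regular trends

Regular trends have no tied turning values, and near them the measures cease to be alike.

**Theorem 3 (Limit distributions).** Let $T$ be a pattern measure, let $\beta>2$, and let $\mu_0\in C^\beta$ be regular. Suppose that Assumption 2 and (3) hold. For some $\delta>0$, the following hold uniformly over $\mu\in\mathcal N_\delta(\mu_0)$, where $\mathcal Z_n=\mathcal Z_n(\mu)$ is standard normal.

(i) In general,
$$(nh)^{1/2}\{T(\hat\mu)-T(\mu)\}=\pi\|K\|_2W(\mu)^{1/2}\mathcal Z_n+O\{(nh)^{1/2}h^\beta\}+o_p(1).$$

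(ii) If $T$ is twin-invariant, then $W=0$ and
$$n^{1/2}\{T(\hat\mu)-T(\mu)\}=\{aV(\mu)\log n\}^{1/2}\mathcal Z_n+O_p(1).$$

**Theorem 4 (Local lower bounds).** Let $T$, $\beta$ and $\mu_0$ be as in Theorem 3. Let Assumption 3 hold, and fix any $\delta>0$.

(i) If $W(\mu_0)>0$, then for some $\kappa>0$,
$$\liminf_{n\to\infty}\ \inf_{\hat T}\sup_{\mu\in\mathcal N_\delta(\mu_0)}P\{|\hat T-T(\mu)|>\kappa n^{-\beta/(2\beta+1)}\}\ge\frac14.$$

(ii) If $T$ is twin-invariant and $V(\mu_0)>0$, then for every $x>0$,
$$\liminf_{n\to\infty}\ \inf_{\hat T}\sup_{\mu\in\mathcal N_\delta(\mu_0)}P\{|\hat T-T(\mu)|>x\omega_n^*\}\ge2\Phi(-x),\qquad \omega_n^*=\left\{\frac{V(\mu_0)\log n}{(2\beta+1)n}\right\}^{1/2}.$$

Every non-constant pattern measure falls under one of these two cases at some regular trends, as the next result shows.

**Proposition 1.**

(i) Regular trends form an open set in $C^2$. For every $C^2$ trend $\mu$, the trend $\mu(t)+\vartheta t$ is regular for almost every $\vartheta\in\mathbb R^S$.

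(ii) Every non-constant pattern measure has a smooth regular trend with $V>0$, and a smooth trend with an active tie.

(iii) Every pattern measure that is not twin-invariant has a smooth regular trend with $W>0$.

Three remarks explain these results. First, take $a=1/(2\beta+1)$. Then $T(\hat\mu)$ attains the rate in Theorem 4(i). Since $V$ is continuous, it also attains the bound $2\Phi(-x)$ in Theorem 4(ii) as $n\to\infty$ and then $\delta\to0$. For a twin-invariant measure, smoothness affects only the constant. If there are no echoes, then $V=0$ nearby and the error is $O_p(n^{-1/2})$.

Second, the derivative of $T$ in component $j$ is represented by
$$\psi_j(t)=\sum_{s\ne t:\ \mu_j(s)=\mu_j(t)}\frac{\Delta_j(t,s)}{|\mu_j'(s)|}.\tag{4}$$
Near a turning time it behaves like a multiple of $\chi_j(c)/(t-c)$. Thus $T$ contains a Hilbert transform evaluated at one point, which is as hard to estimate as a function value. Twin invariance cancels this term. What remains behaves like $|t-r|^{-1/2}$ on one side of each echo, and just fails to be square integrable.

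Third, the singularities of different components occur at different times. Only the diagonal of $v$ therefore appears in (2).

### 3.5 Implementation

One standard error serves both types of measure. Let $Y_1,\dots,Y_N$ be the sums of the data over consecutive blocks of length $\ell=\lfloor n^{5/8}\rfloor$, where $N=\lfloor n/\ell\rfloor$. Following the block differencing of Wu and Zhao (2007), put
$$\hat v=\frac1{2\ell(N-1)}\sum_{b=1}^{N-1}(Y_{b+1}-Y_b)(Y_{b+1}-Y_b)^\top,\qquad \hat\omega^2=\sum_{i=1}^n\hat g_i^\top\hat v\,\hat g_i,\qquad \hat g_i=\frac{\partial T(\hat\mu)}{\partial X_i}.$$
Any other consistent estimator of $v$ may be used.

**Corollary 1 (Studentization).** Let $T$ be a pattern measure, let $\mu\in C^\beta$ be regular with $\beta>2$, and let Assumption 2 and (3) hold. Suppose either that $W(\mu)>0$ and $a>1/(2\beta+1)$, or that $T$ is twin-invariant and $V(\mu)>0$. Then the gradients $\hat g_i$ exist with probability tending to one, and $\{T(\hat\mu)-T(\mu)\}/\hat\omega\to N(0,1)$ in distribution.

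## 4 Applications

Under the conditions of Corollary 1, the interval $T(\hat\mu)\pm\Phi^{-1}(1-\alpha/2)\hat\omega$ has asymptotic coverage $1-\alpha$. The trends in this section are regular.

**Example 7 (One-pair inference with Spearman's rho).** Let $S=2$ and $l=3-j$. When $\mu_j(t)=\mu_j(s)$, formula (1) gives $\Delta_j(t,s)=12\{R_l(t)-R_l(s)\}$. Hence
$$V=288\sum_{j=1}^2v_{jj}\sum_{(r,c)}\frac{\{R_l(r)-R_l(c)\}^2}{|\mu_j'(r)\mu_j''(c)|}.$$
By Definition 1(iii), this is positive exactly when an echo exists. Equivalently, some turning point is not a global extremum. Three turning times in one component suffice. The interval is valid at the efficient bandwidth, without undersmoothing.

**Example 8 (One-pair inference with Kendall's tau).** Here $\Delta_j(t,s)=4\operatorname{sgn}\{\mu_l(t)-\mu_l(s)\}$, so
$$W=16\sum_{j=1}^2v_{jj}\sum_c\mu_j''(c)^{-2}.$$
This is positive whenever either trend turns. For $\beta=3$, the best rate is then $n^{-3/7}$, against at most $(\log n/n)^{1/2}$ for Spearman's rho. On grounds of local precision, Spearman's coefficient is the better choice for smooth latent trends.

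**Example 9 (Two-pair inference).** The difference between the Spearman coefficients of two pairs of components is a twin-invariant pattern measure. When its constant $V$ is positive, Corollary 1 gives a test of whether one pair of trends is more concordant than the other.

## A Proofs of Main Results

### A.1 Proof of Theorem 1

**Step 1: Reduction to sliding one stretch.** Divide $[0,1]$ into $N_0$ equal intervals. Consider trends whose components equal $t$ plus a constant on each interval. Division by a positive number does not change $T$, and after such a division these trends approximate any tie-free trend in measure as $N_0\to\infty$. So, for some fixed $N_0$, two of them have different values of $T$.

Change the constants one at a time. We obtain a trend $\nu$ of this form, a component $j$, one of the intervals $I$, and numbers $y_0<y_1$ such that
$$T(\nu^{y_0})\ne T(\nu^{y_1}).$$
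Here $\nu^y$ is $\nu$ with $\nu_j(t)$ replaced by $t+y$ on $I$. Clip both $T$ and the estimator to the interval between these two values. This does not increase the error, so we may assume that both are bounded.

**Step 2: The priors.** Let $D=\lceil3\log_2n\rceil$ and $\epsilon=\kappa_1(nD^2)^{-1/3}$, with $\kappa_1$ small. Let $B_D$ be the density of a sum of $D$ independent uniforms on $(-1/2,1/2)$. Let $\pi_{z,\phi}$ give mass $B_D(x-z)$ to each $x\in\mathbb Z+\phi$.

The Fourier transform of $B_D$ has a zero of order $D$ at each non-zero multiple of $2\pi$. Poisson summation therefore gives
$$\sum_{x\in\mathbb Z+\phi}(x-z)^qB_D(x-z)=\int x^qB_D(x)\,dx,\qquad q=0,\dots,D-1.\tag{A.1}$$
Thus $\pi_{z,\phi}$ is a probability law on $[z-D/2,z+D/2]$ whose first $D-1$ moments do not depend on $\phi$.

Define the staircase
$$Q(y)=\epsilon\lfloor y/\epsilon\rfloor+(y-\epsilon\lfloor y/\epsilon\rfloor)/8.$$
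Cut $I$ into cells of length $D\epsilon$, the last possibly shorter. Under the prior $\Pi_{z,\phi}$, set $\mu_j=Q\circ\nu_j$ outside $I$, and set $\mu_j(t)=Q(t)+\epsilon\xi$ on each cell. The variables $\xi\sim\pi_{z,\phi}$ are independent across cells. The other components are those of $\nu$.

Every such trend is within $D\epsilon$ of $\nu^{\epsilon z}$ in the uniform norm. The changes of $\xi$ between cells add at most one to the total variation. Each interval or cell contributes at most $8$ to the density of $\mu_j(U)$, and at most four cells reach any given level. Hence, for $\epsilon z\in[y_0,y_1]$, the priors are supported on $\mathcal B(L_0)$ with $L_0$ independent of $n$.

**Step 3: A move that preserves ranks.** Under $\Pi_{z,1/4}$, the values of $\mu_j$ lie in $\epsilon(\mathbb Z+[0,1/8])$ outside $I$, and in $\epsilon(\mathbb Z+[1/4,3/8])$ on $I$. There is an increasing piecewise linear bijection that fixes the first set and adds $\epsilon/2$ to the second. It maps $\Pi_{z,1/4}$ to $\Pi_{z+1/2,3/4}$. Writing $\bar T(z,\phi)$ for the prior mean of $T$, we get
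$$\bar T(z,1/4)=\bar T(z+1/2,3/4).\tag{A.2}$$

**Step 4: A move that the data cannot see.** We compare the laws of the data under $\Pi_{z,1/4}$ and $\Pi_{z,3/4}$. By Assumption 3, the noise is the sum of white Gaussian noise, of some fixed variance $\kappa_0>0$ in each coordinate, and an independent remainder. Adding the remainder cannot increase the total variation distance, so we discard it.

The cells are now independent, and each contains at most $2nD\epsilon$ observations. After centring and scaling, the sufficient statistic of a cell is $N(u,1)$, where $u$ is proportional to $\xi-z$. For small $\kappa_1$,
$$u^2\le u_0^2:=\frac{nD^3\epsilon^3}{2\kappa_0}\le\frac{D}{12}.$$
Expand the two mixture densities in Hermite polynomials, and apply the Cauchy–Schwarz inequality. By (A.1), their total variation distance is at most
$$\frac12\Big\{\sum_{q\ge D}\frac{(E_{1/4}u^q-E_{3/4}u^q)^2}{q!}\Big\}^{1/2}\le\Big(\sum_{q\ge D}\frac{u_0^{2q}}{q!}\Big)^{1/2}\le2^{1-D},$$
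where we used $q!\ge(q/3)^q$. There are at most $n$ cells, so the laws of the full data are within $2n^{-2}$. If an estimator has maximal mean absolute error $\mathfrak r$, it follows that
$$|\bar T(z,3/4)-\bar T(z,1/4)|\le2\mathfrak r+Cn^{-2}.\tag{A.3}$$

**Step 5: The ratchet.** Start at $z=y_0/\epsilon$, and apply (A.2) and (A.3) alternately $J=\lfloor2(y_1-y_0)/\epsilon\rfloor$ times. Since $D\epsilon\to0$ and $T$ is continuous,
$$|T(\nu^{y_1})-T(\nu^{y_0})|-o(1)\le J(2\mathfrak r+Cn^{-2}).$$
Hence $\mathfrak r\ge\kappa\epsilon$, which proves (i).

**Step 6: Upper bounds.** The event in (B.1) implies that $|\mu_j(U_1)-\mu_j(U_2)|\le2|e_j(U_p)|$ for $p=1$ or $p=2$. The density bound therefore gives $|T(\mu+e)-T(\mu)|\le C\|e\|_1$. The bias of $\check\mu_N$ has $L^1$ norm $O(1/N)$, and its pointwise variance is $O(N/n)$. This proves (ii).

For (iii), expand the covariance matrix of $\check\mu_N(U)$. The deterministic error is $O(1/N)$. The term quadratic in the noise has mean absolute value $O(N/n)$. The linear term has weights $O(1/n)$, and hence standard deviation $O(n^{-1/2})$. Each trend variance is at least $1/(12L^2)$ by the density bound. Since correlations are bounded, the rate $n^{-1/2}$ passes to them. ∎

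### A.2 Proof of Theorem 2

Put $h=n^{-1/(2\beta+1)}$ and $\epsilon_0=h^\beta$.

**Step 1: Upper bound.** By (B.8) and (B.9), $\sup_tE|\hat\mu(t)-\mu(t)|^2\le C\epsilon_0^2$. By (B.1) and Chebyshev's inequality, the mean absolute error is at most
$$C\sum_jE\min\big[1,\ \epsilon_0^2/\{\mu_j(U_1)-\mu_j(U_2)\}^2\big].$$
Splitting the difference into dyadic ranges and using (B.2) bounds this by $C\sum_{i\ge0}4^{-i}2^i\epsilon_0\log(1/\epsilon_0)$. This proves (i).

**Step 2: Breaking a tie.** Write $f=\mu_{0,j}$. Let $0\le\varphi\le1$ be smooth, supported in $[-1,1]$, and equal to one on $[-1/2,1/2]$. Put
$$e(t)=\epsilon\,\varphi\{(t-c)/h\}\mathbf u_j,\qquad \epsilon=\kappa_1h^\beta.$$
For small $\kappa_1$, we have $\mu_0+e\in\mathcal N_\delta(\mu_0)$. Also $\|e\|_{C^2}\to0$, so $\mu_0+e$ is tie-free for large $n$. Only component $j$ changes, so Lemma B.1(iii) gives $T(\mu_0+e)-T(\mu_0)=\mathcal Q_j+o(\epsilon)$.

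Fix a small interval $I$ around $c$. On $I^2$, the divided difference $G_f$ of Appendix B has both partial derivatives bounded away from zero. An order reversal there requires $|G_f|\le C\epsilon/h$, with one time in the support of $e$. These pairs have measure $O(\epsilon)$. By symmetry,
$$\mathcal Q_j=\int_{|t-c|\le h}\int_{s\notin I}\mathbb 1\{f(t)<f(s)<f(t)+e_j(t)\}\,\Delta_j(t,s)\,ds\,dt+O(\epsilon).$$

**Step 3: The logarithm.** In this integral, $s$ must approach one of the finitely many roots of $f(s)=f(c)$. A simple root contributes $O(h\epsilon)$. A turning time of the opposite curvature contributes $O(\epsilon)$, because both times are then confined to intervals of length $O(\epsilon^{1/2})$.

Near $c'\in\mathcal C$, use the coordinates
$$x=\operatorname{sgn}(t-c)|f(t)-f(c)|^{1/2},\qquad y=\operatorname{sgn}(s-c')|f(s)-f(c)|^{1/2}.$$
The Jacobian of $(t,s)$ with respect to $(x,y)$ tends to $2|f''(c)f''(c')|^{-1/2}$. By (B.4), $\Delta_j(t,s)\to\Delta_j(c,c')$. The region of integration is sandwiched between two regions whose areas, for different constants $b>0$, have the form
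$$4\int_0^{bh}\big|(x^2\pm\epsilon)_+^{1/2}-x\big|\,dx=\epsilon\log(h^2/\epsilon)+O(\epsilon).$$
Therefore
$$T(\mu_0+e)-T(\mu_0)=\{2\Theta+o(1)\}\,\epsilon\log(h^2/\epsilon).$$
Since $\beta>2$, this has exact order $h^\beta\log n$.

By Lemma B.6, the two Gaussian laws have squared Mahalanobis distance at most $C\kappa_1^2$. For small $\kappa_1$, every test between them has maximal error probability at least $1/4$. This gives the lower bound. Proposition 1(ii) supplies $\mu_0$, and a small neighbourhood of it lies in $\mathcal M(\beta,L)$ for large $L$. ∎

### A.3 Proof of Theorem 3

**Step 1: Gaussian reduction.** Write $\hat\mu=\mu+b+\zeta+\varrho$, where $b=\mathcal S\mu-\mu$ and $\zeta=\sum_iw_iZ_i^*$, with the weights $w_i$ of §B.4. The term $\varrho$ collects the coupling and discretization errors. Summation by parts, (B.8) and Assumption 2 give
$$\|\varrho^{(q)}\|_\infty=O_p(n^{-7/10}h^{-1-q}),\qquad q=0,\dots,3.$$
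Put $\epsilon=(nh)^{-1/2}\log n$. A Gaussian union bound on a grid of mesh $n^{-2}$ gives $\|\zeta^{(q)}\|_\infty=o_p(\epsilon h^{-q})$ for $q\le3$. Between grid points we use $\|\zeta^{(q+1)}\|_\infty\le Ch^{-q-1}\max_i|Z_i^*|$.

Choose $\beta'\in(2,3)$ with $a(2\beta'+1)<1$, so that $\beta'<\beta$. Interpolation and (B.9) yield
$$\|b\|_{C^{\beta'}}+\|\zeta\|_{C^{\beta'}}+\|\varrho\|_{C^{\beta'}}=o_p(1).\tag{A.4}$$
Thus $\mu+b+\zeta$ lies in a fixed class $\mathcal M(\beta',L')$ with probability tending to one. By (B.1), (B.2) and $a<1/5$,
$$T(\hat\mu)-T(\mu+b+\zeta)=O_p(n^{-7/10}h^{-1}\log n)=o_p(n^{-1/2}).$$

**Step 2: Linearization.** The ratio $\epsilon/h^2$ tends to zero polynomially, so Lemma B.3 applies to $e=b+\zeta$ with probability tending to one. In general, its remainder is $o\{(nh)^{-1/2}\}$. Under twin invariance it is $o(n^{-1/2})$, because $\epsilon=o(n^{-2/5})$.

**Step 3: Bias and variance.** The variable $\dot T_\mu(\zeta)$ is exactly $N\{0,\omega_n^2(\mu)\}$. Lemma B.5 evaluates $\omega_n(\mu)$ and bounds $\dot T_\mu(b)$. Since $h^{\beta+1/2}\le n^{-1/2}$, both expansions follow. Under twin invariance, $W=0$ by Lemma B.2(c). ∎

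### A.4 Proof of Theorem 4

Let $h=n^{-1/(2\beta+1)}$.

**Step 1: Part (i).** Choose a turning time with $\chi_j(c)\ne0$. Take an odd smooth $\varphi$ supported in $[-1,1]$ with $\int\varphi(x)x^{-1}dx=1$, and put $e(t)=\kappa_1h^\beta\varphi\{(t-c)/h\}\mathbf u_j$. Since $\beta>2$, Lemmas B.3 and B.4(i) give
$$T(\mu_0+e)-T(\mu_0)=\kappa_1h^\beta\{\chi_j(c)/|\mu_{0,j}''(c)|+o(1)\}.$$
The two-point argument of §A.2 finishes the proof.

**Step 2: A least favourable direction for (ii).** Let $0\le\varphi\le1$ be smooth, zero on $(-\infty,1]$, and one on $[2,\infty)$. Define $\phi_n$ by multiplying the term of $\psi^{\rm echo}$ at each echo $r$ (see Lemma B.4) by
$$\varphi(|t-r|/h)\{1-\varphi(2|t-r|/\delta_0)\}.$$
These terms have disjoint supports. Lemma B.4(ii) and the Cauchy–Schwarz inequality give
$$\int\phi_n^\top v\phi_n=V(\mu_0)\log(1/h)+O(1),\qquad \int\psi^\top v\phi_n=V(\mu_0)\log(1/h)+O\{(\log n)^{1/2}\}.$$

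Put $e_n=v\phi_n/(n\omega_n^*)$. For each fixed $q$, we have $\|e_n^{(q)}\|_\infty\le Ch^{\beta-q}(\log n)^{-1/2}$, so $\|e_n\|_{C^\beta}\to0$. For fixed $M$, Lemma B.3 gives, uniformly over $|z|\le M$,
$$T(\mu_0+ze_n)-T(\mu_0)=\omega_n^*\{z+o(1)\}.$$
Lemma B.6 and a Riemann sum give $\mathcal I_n(e_n)\le1+o(1)$.

**Step 3: The normal location problem.** The submodel $\mu_0+ze_n$ has a sufficient statistic $Y\sim N\{z,1/\mathcal I_n(e_n)\}$. More information can only help, so we may assume that $\mathcal I_n(e_n)\to1$.

An estimator of $T$ with error at most $x\omega_n^*$ estimates $z$ with error at most $x+o(1)$. Give $z$ the uniform prior on $[-M,M]$, and integrate first over $z$ for each value of $Y$. Values $|Y|\le M$ contribute at most $2\Phi(x)-1+o(1)$ to the probability of success. Values $|Y|>M$ contribute at most $1/M$. Let $n\to\infty$ and then $M\to\infty$. ∎

### A.5 Proof of Proposition 1

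**Step 1: Genericity.** Openness follows from compactness and the implicit function theorem; see Lemma B.2.

Sard's theorem applied to $\mu_j'$ shows that Definition 1(i) holds for an open set of $\vartheta_j$ of full measure. On this set, the turning times are locally $C^1$ functions of $\vartheta_j$ with non-zero derivative. The value of the perturbed trend at a turning time or endpoint $c$ has derivative $c$ in $\vartheta_j$. Hence Definition 1(ii) fails for only countably many $\vartheta_j$ in this set.

Where both conditions hold, an echo moves with derivative $(c-r)/\{\mu_j'(r)+\vartheta_j\}\ne0$. Given $\vartheta_l$, the first requirement of Definition 1(iii) thus fails for countably many $\vartheta_j$. Given $\vartheta_j$, the second fails for finitely many $\vartheta_l$. The third holds when $-(\vartheta_j,\vartheta_l)$ is a regular value of the $C^1$ map $(G_{\mu_j},G_{\mu_l})$. Sard's and Fubini's theorems complete the proof of (i).

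**Step 2: A law at which the swap matters.** Adjacent interchanges connect all tuples of rankings. If $T$ is non-constant, some such interchange changes $H$, say that of points 1 and 2 in ranking $j$. Move their $j$th coordinates together without crossing other points. Call the resulting positions $x$ and $y$. If $T$ is not twin-invariant, we may for part (iii) choose twins and merge all their coordinates, so that $x=y$. In either case, retain the original signs $\sigma_{12,l}$ for $l\ne j$.

The difference $H(\sigma^+)-H(\sigma^-)$ is a symmetric function of the other $k-2$ points. It equals a non-zero constant on a product of small cubes. Let $P_3,\dots,P_k$ be the uniform laws on these cubes. Its integral under $(\sum_p\alpha_pP_p)^{\otimes(k-2)}$ is a homogeneous polynomial in $\alpha$ with a non-zero coefficient of $\alpha_3\cdots\alpha_k$. This is the polarization argument of Halmos (1946).

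The integral is therefore non-zero for some probability mixture $P$. The integrand is locally constant almost everywhere. So the integral stays non-zero under small changes of $x$ and $y$, and small weak changes of $P$.

**Step 3: Realization by a trend.** Approximate in measure, by a smooth trend, a measurable map whose value at $U$ has law $P$. Modify the trend on two short intervals in one of three ways.

* For $V>0$, pass through $y$ at a non-degenerate minimum of component $j$, and through $x$ with non-zero $j$th derivative.
* For $W>0$, pass through $x=y$ at such a minimum, with the other derivatives having the signs $\sigma_{12,l}$.
* For an active tie, pass through both $x$ and $y$ at such minima.

Add $\vartheta t$ with $\vartheta$ small and generic. The trend becomes regular, and the minima and the echo persist. This settles the first two cases.

In the third case, the two minima now differ in height by $O(|\vartheta|)$. Restore the tie by adding a multiple of a fixed cutoff function around one of them. Choose the cutoff to equal one near that minimum and to vary only where the $j$th derivative is bounded away from zero. For small $\vartheta$, no turning time is created and no other turning value changes. Then $\Theta$ consists of one non-zero term. ∎

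### A.6 Proof of Corollary 1

By (A.4), $\hat\mu\to\mu$ in $C^{\beta'}$ in probability. Apply Appendix B with $\beta'$ in place of $\beta$. Lemma B.3, with $h$ fixed and $\epsilon\to0$, shows that $\hat g_{i,j}=\dot T_{\hat\mu}(w_i\mathbf u_j)$ with probability tending to one. The uniform variance formulas in Lemma B.5 and the continuity of $V$ and $W$ give $\omega_n(\hat\mu)/\omega_n(\mu)\to1$ in probability.

Each $\ell^{-1/2}(Y_{b+1}-Y_b)$ differs from its counterpart built from the $Z_i^*$ by
$$O(\ell^{3/2}/n)+O_p(n^{3/10}\ell^{-1/2})=o_p(1),$$
uniformly in $b$. Hence $\hat v\to v$ in probability. Since $v$ is positive definite, $\hat\omega/\omega_n(\mu)\to1$. Now apply Theorem 3. ∎

## B Auxiliary Results

Throughout, $T$ is a pattern measure. For a $C^2$ function $f$, define the divided difference
$$G_f(t,s)=\int_0^1f'\{s+u(t-s)\}\,du.$$
It is $C^1$ on the unit square and equals $\{f(t)-f(s)\}/(t-s)$ off the diagonal. Also define the symmetric function $\Lambda_j(t,s)=\operatorname{sgn}(t-s)\Delta_j(t,s)$.

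### B.1 Near ties and order reversals

**Lemma B.1.** (i) For all measurable $\mu$ and $e$,
$$|T(\mu+e)-T(\mu)|\le C\sum_jP\{|\mu_j(U_1)-\mu_j(U_2)|\le|e_j(U_1)|+|e_j(U_2)|\}.\tag{B.1}$$

(ii) For $\mu\in\mathcal M(\beta,L)$, $x>0$ and $y\in\mathbb R$,
$$P\{|\mu_j(U)-y|\le x\}\le Cx^{1/2},\qquad P\{|\mu_j(U_1)-\mu_j(U_2)|\le x\}\le Cx\log(2+1/x).\tag{B.2}$$

(iii) Suppose in addition that $\mu+e$ is tie-free and $\|e\|_\infty\le\epsilon\le1/2$. Let $\mathcal F_j$ be the set of pairs $(t,s)$ that $\mu_j$ and $\tilde\mu_j=\mu_j+e_j$ order differently. Then
$$T(\mu+e)-T(\mu)=\sum_j\mathcal Q_j+O\Big\{\epsilon^{3/2}\log(1/\epsilon)+\sum_{j<l}|\mathcal F_j\cap\mathcal F_l|\Big\},\tag{B.3}$$
where
$$\mathcal Q_j=\frac12\iint\big[\mathbb 1\{\tilde\mu_j(t)>\tilde\mu_j(s)\}-\mathbb 1\{\mu_j(t)>\mu_j(s)\}\big]\Delta_j(t,s)\,ds\,dt.$$

*Proof.* The sign array is unchanged unless some pair satisfies the event in (B.1). This proves (i).

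For (ii), write $f=\mu_j$. By equicontinuity, $[0,1]$ splits into boundedly many intervals on which $f$ is monotone and either $|f'|\ge\kappa$ or $|f''|\ge\kappa$. In the second case, let $t_0$ be the endpoint with the smaller $|f'|$. Integrating $2f'f''$ gives $f'(t)^2\ge2\kappa|f(t)-f(t_0)|$.

The density of $f(U)$ is thus at most $C\sum_i|y-y_i|^{-1/2}$ on $[-L,L]$, for boundedly many $y_i$. The first bound follows. Next let $p_q=P\{qx\le f(U)<(q+1)x\}$. Then
$$p_q\le Cx^{1/2}\sum_i(1+|q-y_i/x|)^{-1/2},$$
and only $O(1+1/x)$ of the $p_q$ are non-zero. The second probability is at most $3\sum_qp_q^2$, which gives the second bound.

For (iii), subtract from the change in $H$ the changes caused by each reversed sign on its own. The expectation of the subtracted sum is $\sum_j\mathcal Q_j$. The residual is bounded, and vanishes unless at least two signs are reversed.

Two reversals on the same pair of points give the last term in (B.3). Otherwise, the second pair contains a point outside the first. Condition on all other points and apply both bounds in (B.2). This event has probability at most $C\epsilon^{1/2}\cdot\epsilon\log(1/\epsilon)$. ∎

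We record two properties of (1) for tie-free trends. If $(t,s)$ and $(t',s')$ are ordered in the same way by every component $l\ne j$, then
$$|\Delta_j(t,s)-\Delta_j(t',s')|\le C\{|R(t)-R(t')|+|R(s)-R(s')|\}.\tag{B.4}$$
Indeed, the arrays agree unless one of the other $k-2$ points falls between an old and a new position in some component. Under twin invariance,
$$|\Delta_j(t,s)|\le C|R(t)-R(s)|,\tag{B.5}$$
because points 1 and 2 are twins unless another point separates them.

### B.2 Linearization near a regular trend

In Lemmas B.2–B.5, $\mu_0\in C^\beta$ is regular, $\beta>2$, $\delta$ is small, and all bounds are uniform over $\mu\in\mathcal N_\delta(\mu_0)$.

**Lemma B.2.** There is $\delta_0>0$ with the following properties.

(a) The trend $\mu$ is regular. Its turning and echo times vary continuously, and lie more than $4\delta_0$ from each other and from the endpoints. Within $2\delta_0$ of its turning times, $|\mu_j''|\ge\kappa$.

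(b) For $j\ne l$, we have $|G_{\mu_j}|+|G_{\mu_l}|\ge\kappa$ near the diagonal. For $x>0$, the set $\{|G_{\mu_j}|+|G_{\mu_l}|\le x\}$ is covered by at most $C$ discs of radius $Cx$.

(c) The function $R$ has bounded variation and is Hölder of order $1/2$. It is Lipschitz within $2\delta_0$ of each turning time. For a turning time $c$ of $\mu_j$, the function $\Lambda_j$ extends to a Lipschitz function on $[c-2\delta_0,c+2\delta_0]^2$, with $\Lambda_j(c,c)=\chi_j(c)$. Under twin invariance, $|\Lambda_j(t,s)|\le C|t-s|$ there.

(d) The constants $V(\mu)$ and $W(\mu)$ are continuous in $\mu$.

*Proof.* Turning times are simple interior roots of $\mu_j'$. Echoes are simple interior roots of $\mu_j-\mu_j(c)$. Both persist under $C^2$-small perturbations, and no others appear.

For $\mu_0$, the map $(G_{\mu_j},G_{\mu_l})$ has no zero on the diagonal, and has a non-singular derivative at each of its finitely many zeros. It is therefore bi-Lipschitz near these zeros and bounded away from zero elsewhere. These properties also persist, which gives (a) and (b).

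Each $R_l$ is monotone between turning times, and is Hölder of order $1/2$ by (B.2). Let $t$ be within $2\delta_0$ of a turning time $c$ of $\mu_j$. For $l\ne j$, the value $\mu_l(t)$ stays away from the turning values of $\mu_l$, so $R_l'$ is bounded. For $l=j$, the density at $\mu_j(t)$ is $O(1/|t-c|)$ while $\mu_j'(t)=O(|t-c|)$. So $R_j'$ is bounded too.

The other components are strictly monotone near $c$. By (B.4), $\Lambda_j$ is Lipschitz on the half-square $t>s$, and by symmetry on the whole square. The last assertion of (c) is (B.5). Part (d) follows from (a) and dominated convergence in (1). ∎

Let $\Gamma_j=\{G_{\mu_j}=0\}$. At a diagonal point $(c,c)$ of $\Gamma_j$, the gradient of $G_{\mu_j}$ is $\mu_j''(c)(1,1)/2$. At its other points the gradient is $(\mu_j'(t),-\mu_j'(s))/(t-s)$. By regularity, it never vanishes. We can therefore define, by integration with respect to arc length,
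$$\dot T_\mu(e)=\frac12\sum_j\int_{\Gamma_j}\frac{G_{e_j}\Lambda_j}{|\nabla G_{\mu_j}|}.\tag{B.6}$$
In particular, $|\dot T_\mu(e)|\le C\|e'\|_\infty$.

**Lemma B.3.** Suppose that $0<h\le1/2$, $\epsilon\le\kappa h^2$, and $\|e^{(q)}\|_\infty\le\epsilon h^{-q}$ for $q=0,1,2$. Then
$$|T(\mu+e)-T(\mu)-\dot T_\mu(e)|\le Ch^{-1}\epsilon^{3/2}\log(1/\epsilon).$$
Under twin invariance, the factor $h^{-1}$ can be omitted.

*Proof.* **Step 1: Simultaneous reversals.** We have $|G_{e_j}(t,s)|\le C\epsilon/(h+|t-s|)$, and a reversal requires $|G_{\mu_j}|\le|G_{e_j}|$. Lemma B.2(b) gives $|\mathcal F_j\cap\mathcal F_l|\le C\epsilon^2$. By (B.3), it remains to linearize
$$\mathcal Q_j=\frac12\iint\{\mathbb 1(\tilde G>0)-\mathbb 1(G>0)\}\Lambda_j,\qquad G=G_{\mu_j},\quad \tilde G=G+G_{e_j}.$$

**Step 2: Local coordinates.** Cover the zero set belonging to $\mu_0$ by finitely many small rectangles. In each, one partial derivative of $G$ is bounded away from zero, and $G$ changes sign along every segment across the rectangle in that direction. On an edge of the unit square we use the direction parallel to the edge, as Definition 1(ii) permits. The corners are not zeros. Each rectangle either lies in a square from Lemma B.2(c) or stays away from the diagonal.

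These properties hold for both $\mu$ and $\mu+e$. Choose a subordinate Lipschitz partition of unity on a neighbourhood of the zero set. For small $\delta$ and $\kappa$, this neighbourhood contains $\Gamma_j$ and all reversals.

Consider one member $\phi$ of the partition, and suppose that the chosen direction is $s$. Let $s_0(t)$ and $\tilde s(t)$ be the roots of $G$ and $\tilde G$, and put $d(t)=|\tilde s-s_0|$. The indicators differ only on the segment between the roots. By the mean value theorem, the integral of their difference over $s$ equals $G_{e_j}(t,s_0)/|\partial_s\tilde G(t,s_1)|$ for some $s_1$ on the segment. In particular, $d(t)\asymp|G_{e_j}(t,s_0)|$.

Replace $\phi\Lambda_j$ by its value at $(t,s_0)$, and the denominator by $|\partial_sG(t,s_0)|$. Integrating over $t$ and summing over the partition gives the $j$th term of (B.6). The error at $t$ is at most
$$C\,d(t)\{\mathrm{osc}(t)+|\Lambda_j(t,s_0)|\,\Xi(t)\}.\tag{B.7}$$
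Here $\mathrm{osc}(t)$ is the oscillation of $\phi\Lambda_j$ on the segment, and $\Xi(t)=|\partial_s\tilde G(t,s_1)-\partial_sG(t,s_0)|$.

**Step 3: Away from the diagonal.** Here $d\le C\epsilon$ and $\Xi\le C\epsilon/h\le C\epsilon^{1/2}$. By (B.4) and Lemma B.2(c), $\mathrm{osc}\le C\epsilon^{1/2}$ unless the segment meets some $\Gamma_l$ with $l\ne j$. By Lemma B.2(b), the exceptional $t$ have measure $O(\epsilon)$. Thus (B.7) integrates to $O(\epsilon^{3/2})$.

**Step 4: Near a turning time.** Put $x=|t-c|$. Then $|t-s_0|\asymp x$, so $d\le C\epsilon/(h+x)$. Since $\mathrm{osc}\le Cd$, the first term of (B.7) integrates to $O(\epsilon^2/h)$.

For the second term, use the identities
$$(t-s)\partial_sG_{e_j}=G_{e_j}-e_j'(s),\qquad (t-s)\partial_s^2G=2\partial_sG-\mu_j''(s).$$
If $x\ge C\epsilon/h$ with $C$ large, then $|t-s|\asymp x$ on the whole segment, and the identities give $\Xi\le C\epsilon/(hx)$. Since $\Xi$ is always bounded,
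$$\Xi\le C\min\{1,\ \epsilon/(hx)\}.$$
In general, the second term therefore integrates to at most
$$C\int_0^\infty\frac{\epsilon}{h+x}\Big(\frac{\epsilon}{hx}\Big)^{1/2}dx\le C\epsilon^{3/2}/h.$$
Under twin invariance, $|\Lambda_j(t,s_0)|\le Cx$, and the integral is at most $C\epsilon^2h^{-1}\log(1/h)$. As $\epsilon\le h^2$, both claims follow. ∎

### B.3 Singularities of the derivative

Put $\eta=\min(\beta-2,1/2)$. For an echo $r$ of $c$ in component $j$, let $\varsigma_r=\operatorname{sgn}\{\mu_j'(r)\mu_j''(c)\}$. Define
$$\psi_j^{\rm turn}(t)=\sum_c\frac{\chi_j(c)}{|\mu_j''(c)|}\,\frac{\mathbb 1(|t-c|<\delta_0)}{t-c},$$
$$\psi_j^{\rm echo}(t)=\sum_{(r,c)}\frac{2^{1/2}\Delta_j(r,c)}{|\mu_j'(r)\mu_j''(c)|^{1/2}}\,\frac{\mathbb 1\{0<\varsigma_r(t-r)<\delta_0\}}{|t-r|^{1/2}}.$$
Let $E_h$ be the set of times within $h$ of a turning or echo time.

**Lemma B.4.** With $\psi$ as in (4) and $e\in C^1$, we have $\dot T_\mu(e)=\int\psi^\top e$, taking principal values at the turning times.

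(i) The function $\psi$ is bounded near $0$ and $1$, and $\|\psi-\psi^{\rm turn}\|_{1+\eta}\le C$.

(ii) Under twin invariance, $\|\psi-\psi^{\rm echo}\|_2\le C$ and $\int_{E_h}|\psi|\le Ch^{1/2}$. Moreover, $\psi\mathbb 1_{E_h^c}$ has supremum and total variation at most $Ch^{-1/2}$.

*Proof.* Write $f=\mu_j$. The sum (4) has boundedly many terms. A term can be large only if $s$ is close to a turning time $c$. Then $t$ is close either to $c$ or to an echo of $c$.

In the first case, put $x=|t-c|$. The mirror root $s(t)$ on the other side of $c$ satisfies
$$s-c=-(t-c)\{1+O(x^\eta)\},\qquad |f'(s)|=|f''(c)|\,x\{1+O(x^\eta)\}.$$
By Lemma B.2(c), $\Delta_j(t,s)=\operatorname{sgn}(t-c)\{\chi_j(c)+O(x)\}$. The term thus equals $\psi_j^{\rm turn}(t)+O(x^{\eta-1})$. Under twin invariance it is bounded.

In the second case, put $x=|t-r|$. There are two roots near $c$ when $\varsigma_r(t-r)>0$, and none on the other side. Both satisfy
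$$|f'(s)|=\{2|f'(r)f''(c)|x\}^{1/2}\{1+O(x^{\eta/2})\}.$$
Definition 1(iii), (B.4) and Lemma B.2(c) give $\Delta_j(t,s)=\Delta_j(r,c)+O(x^{1/2})$. The two terms sum to $\psi_j^{\rm echo}(t)+O\{x^{(\eta-1)/2}\}$. These expansions prove all the bounds except that on total variation.

For that bound, split (4) into boundedly many monotone branches $s(t)$. Along each, $\Delta_j\{t,s(t)\}$ has bounded variation, by (B.4) and Lemma B.2(b,c). Except for the mirror branches near turning times, $|f'(s)|\ge\kappa h^{1/2}$ outside $E_h$. The variation of $1/|f'(s)|$ is then at most $Ch^{-1/2}$, because $f'$ is monotone near its zeros.

On a mirror branch, $\Delta_j\{t,s(t)\}$ is Lipschitz and $O(x)$, while $1/|f'\{s(t)\}|$ has derivative $O(x^{-2})$. Their product has derivative $O(1/x)$, and hence variation $O\{\log(1/h)\}$ outside $E_h$.

Finally, restrict (B.6) to $|t-s|>\iota$. Its integrand is
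$$\{e_j(t)-e_j(s)\}\Delta_j(t,s)\{f'(t)^2+f'(s)^2\}^{-1/2}.$$
By antisymmetry, the terms in $e_j(t)$ and $e_j(s)$ contribute equally. Arc length divided by $\{f'(t)^2+f'(s)^2\}^{1/2}$ is $dt/|f'(s)|$. On a mirror branch, the omitted $t$ form an interval around $c$ whose two half-lengths have ratio tending to one as $\iota\to0$. The limit is therefore the stated principal value. ∎

### B.4 Bias and variance of the smoother

The smoother is $\mathcal Sf(t)=\int_0^1\mathcal K(t,u)f(u)\,du$, where
$$\mathcal K(t,u)=K_h(t-u)+\sum_{l=1}^m\frac{d_l}{l}\Big\{K_h\Big(t+\frac ul\Big)+K_h\Big(1-t+\frac{1-u}{l}\Big)\Big\}.$$
This kernel vanishes for $|t-u|>mh$, and its derivatives of order $q$ are $O(h^{-1-q})$. Thus $\hat\mu=\sum_iw_iX_i$, with $w_i(t)=\int_{(i-1)/n}^{i/n}\mathcal K(t,u)\,du$. Setting $w_{n+1}=0$, we have
$$\sum_i\{w_i^{(q)}(t)\}^2\le\frac C{nh^{1+2q}},\qquad \sum_i|w_i^{(q)}(t)-w_{i+1}^{(q)}(t)|\le\frac C{nh^{1+q}}.\tag{B.8}$$
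Replacing $\mu(u)$ by $\mu(\lceil nu\rceil/n)$ changes $(\mathcal S\mu)^{(q)}$ by $O(n^{-1}h^{-q})$.

Let $b=\mathcal S\mu-\mu$. Taylor expansion of the extended trend and of its primitive gives
$$\|b\|_{C^\beta}\le C,\qquad \|b^{(q)}\|_\infty\le Ch^{\beta-q}\quad(q=0,1,2),\qquad \sup_t\Big|\int_0^tb\Big|\le Ch^{\beta+1}.\tag{B.9}$$
Define $g_i\in\mathbb R^S$ by $g_{i,j}=\dot T_\mu(w_i\mathbf u_j)$, and let $\omega_n^2(\mu)=\sum_ig_i^\top vg_i$.

**Lemma B.5.** For $h=n^{-a}$ with $0<a<1/5$,
$$|\dot T_\mu(b)|\le Ch^\beta,\qquad (nh)^{1/2}\omega_n(\mu)=\pi\|K\|_2W(\mu)^{1/2}+o(1).$$
Under twin invariance,
$$|\dot T_\mu(b)|\le Ch^{\beta+1/2},\qquad n^{1/2}\omega_n(\mu)=\{V(\mu)\log(1/h)\}^{1/2}+O(1).$$

*Proof.* For the bias, $\psi-\psi^{\rm turn}$ is bounded in $L^1$ and contributes $O(h^\beta)$. In each principal value, the region $|t-c|\le h$ contributes $O(h\|b'\|_\infty)$. Integration by parts and (B.9) bound the rest by $Ch^{\beta+1}/h$.

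Under twin invariance, use Lemma B.4(ii). The set $E_h$ contributes $O(h^\beta h^{1/2})$. Integration by parts on its complement gives $O(h^{\beta+1}h^{-1/2})$.

For the variance, put $\Psi_j(u)=\dot T_\mu\{\mathcal K(\cdot,u)\mathbf u_j\}$. Then $g_i$ is the integral of $\Psi$ over $((i-1)/n,i/n]$, and $\|\Psi'\|_\infty\le Ch^{-3}=o(n)$. Extend $\psi$ and $\Psi$ by zero outside $[0,1]$. The difference $\Psi-K_h*\psi$ is bounded and supported within $mh$ of the endpoints. Hence
$$n^{1/2}\omega_n(\mu)=\|v^{1/2}K_h*\psi\|_2+o(1).$$

By Young's inequality and Lemma B.4(i), $\|K_h*(\psi-\psi^{\rm turn})\|_2=o(h^{-1/2})$. By Plancherel's theorem, the convolution of $K_h$ with the principal value of $1/x$ has norm $\pi\|K\|_2h^{-1/2}$. Truncating $1/x$ at $\delta_0$ changes this by $O(1)$. The smoothed terms of $\psi^{\rm turn}$ have disjoint supports, which yields the first variance formula.

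Under twin invariance, $\|K_h*(\psi-\psi^{\rm echo})\|_2\le C$. The convolution of $K_h$ with $x^{-1/2}\mathbb 1(x>0)$ is $O(h^{-1/2})$ for $|x|\le2h$, and is $x^{-1/2}+O(hx^{-3/2})$ for $x>2h$. Hence $K_h*\psi^{\rm echo}$ differs from $\psi^{\rm echo}\mathbb 1_{E_h^c}$ by $O(1)$ in $L^2$. The latter has squared $v$-weighted norm $V(\mu)\log(\delta_0/h)$. ∎

### B.5 Information in Gaussian noise

Let $\mathcal I_n(e)$ be the squared Mahalanobis distance between the laws of the data under $\mu$ and $\mu+e$.

**Lemma B.6.** Let Assumption 3 hold, and let $e\in C^1$ vanish near $0$ and $1$. For every $\iota>0$,
$$\mathcal I_n(e)\le(1+\iota)\sum_{i=1}^ne(i/n)^\top v^{-1}e(i/n)+C_\iota\|e'\|_\infty^2/n.$$

*Proof.* Let $\Sigma_n$ be the covariance of the stacked noise, and let $\mathbf e$ stack the $e(i/n)$. Then $\mathcal I_n(e)=\sup_w(2w^\top\mathbf e-w^\top\Sigma_nw)$. Pass to Fourier transforms and maximize at each frequency. This gives
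$$\mathcal I_n(e)\le\frac1{2\pi}\int_{-\pi}^\pi\hat{\mathbf e}(\lambda)^*\,\mathfrak f(\lambda)^{-1}\,\hat{\mathbf e}(\lambda)\,d\lambda.$$
Since $\mathfrak f^{-1}$ is continuous and $\mathfrak f(0)=v$,
$$\mathfrak f(\lambda)^{-1}\preceq(1+\iota)v^{-1}+C_\iota(2-2\cos\lambda)I_S.$$
Parseval's identity, applied to the sequence and to its first differences, completes the proof. ∎
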